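\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof for the Conditional Law of the Hidden Path in Linear Filtering and Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kurisaki showed that, in the continuous-time linear Gaussian model, the hidden path given the observations is distributed as an explicit affine functional of the data plus an independent Ornstein--Uhlenbeck process. We give a one-page proof under the same hypotheses: independent noises, an integrable drift coefficient, square-integrable remaining coefficients, and uniformly nondegenerate observation noise. The initial covariance and the system noise may be degenerate. One integration by parts shows that two covariance functions solve the same linear initial value problem, and the theorem follows from their equality. The argument needs no change of measure, discretization, Malliavin calculus or optimization, and assumes no result from filtering theory.
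\end{abstract}

\section{Introduction}
The smoothing problem asks what a noisy record $\{Y_s\}_{0\le s\le t}$ reveals about an unobserved signal $\{X_s\}_{0\le s\le t}$. Its complete answer is the conditional law of the signal path given the $\sigma$-field $\mathcal Y_t$ of the record. For the linear Gaussian model
\begin{align*}
 dX_s=a(s)X_s\,ds+b(s)\,dV_s,\qquad dY_s=c(s)X_s\,ds+\sigma(s)\,dW_s,
\end{align*}
the main theorem of \citet[Theorem 3.2]{K25} describes this law through one Ornstein--Uhlenbeck process $\xi$, whose drift is determined by a backward Riccati equation. The smoothing error has the law of $\xi$, and the conditional mean is obtained by integrating the covariance of $\xi$ against the weighted observations. Earlier approaches to this theorem and its relatives fall into three groups.

{\bf (i) Change of measure.} The proof in \citet{K25} starts from the Kallianpur--Striebel formula and evaluates an exponential functional by Girsanov's theorem. It then discretizes the likelihood, passes to the limit in all conditional cumulants, and recovers the mean from the Clark--Ocone formula. The reorganized proof in \citet[Theorem 3.7]{K26} has the same steps. These are the only proofs we know of the full statement under the present hypotheses.

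{\bf (ii) Models for the error and Gaussian conditioning.} \citet{BLP} and \citet{WD} treat smoothing by stochastic realization and by complementary models, respectively. Markov models for the smoothing error appear in \citet{BWLC}; according to \citet{K26}, that derivation is formal and needs a nonsingular conditional covariance. \citet{HSVW} condition Gaussian measures on a Hilbert space and identify the conditional covariance as a Green's function, for constant coefficients and invertible noise and initial covariances.

{\bf (iii) Duality with optimal control.} Characterizing the best estimator by orthogonality, and expressing its error through an adjoint equation, are classical ideas \citep{KB,Astrom}. So is the Hamiltonian two-point boundary value problem of smoothing \citep{BF}. The closest work in this group is \citet{AB}, which we describe from memory. Starting from the minimum-variance problem, they identify the error covariance as a reproducing kernel that also gives the optimal gain. They compute it from a two-point boundary value problem, and one of their formulas is the covariance of $\xi$.

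In this paper, we keep the orthogonality principle and the adjoint equation from (iii), but start from $\xi$ instead of from the estimation problem. Its covariance and transition matrix give the adjoint variable in closed form, so there is no minimization to perform, operator to invert or boundary value problem to solve. If $e$ denotes the error of the proposed estimator, everything reduces to the identity
\begin{align}\label{eq-key}
 \Cov(e_s,X_u)=\Cov(\xi_s,\xi_u),
\end{align}
which holds because both sides solve the same linear initial value problem in $u$. The conditional mean, the conditional covariance and conditional Gaussianity all follow from it. The theorem is Kurisaki's and the tools are standard; our contribution is this shortcut.

Section~\ref{sec-prelim} lists the tools. Section~\ref{sec-linear} introduces the model, with the theorem and its proof in Section~\ref{sec-main} and the Kalman--Bucy filter as a consequence in Section~\ref{sec-filter}. Section~\ref{sec-discussion} compares the argument with the earlier proofs.

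\section{Linear stochastic equations}\label{sec-prelim}
We write $\Cov(\eta,U)=E[(\eta-E\eta)(U-EU)^\top]$, and $|\cdot|$ for the Frobenius norm. Solutions of ordinary differential equations are absolutely continuous and satisfy the equation almost everywhere. A linear initial value problem with integrable coefficients has exactly one solution.

For an integrable matrix function $A$ on $[0,t]$, let $\Phi_A$ solve $\Phi_A'=A\Phi_A$, $\Phi_A(0)=I$, and put $\Phi_A(s,u)=\Phi_A(s)\Phi_A(u)^{-1}$. Let $b$ be square-integrable, $V$ a Brownian motion, and $U_0$ a centred Gaussian vector independent of $V$. The equation
\begin{align}\label{eq-U}
 U_u=U_0+\int_0^uA(r)U_r\,dr+\int_0^ub(r)\,dV_r
\end{align}
has as its unique solution the continuous centred Gaussian process
\begin{align}\label{eq-voc}
 U_s=\Phi_A(s,0)U_0+\int_0^s\Phi_A(s,u)b(u)\,dV_u .
\end{align}

\begin{lemma}\label{lem-cov}
Let $L$ be a bounded measurable matrix function on $[0,t]$, and let
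\[
 \eta=L(0)U_0+\int_0^tL(u)b(u)\,dV_u+\rho,
\]
where $\rho$ is square-integrable and independent of $(U_0,V)$. Then $K(u)=\Cov(\eta,U_u)$ solves
\[
 K'=KA^\top+Lbb^\top,\qquad K(0)=L(0)\Var(U_0).
\]
\end{lemma}
\begin{proof}
Take the covariance of $\eta$ with each term of \eqref{eq-U}. Fubini's theorem applies because $\sup_uE|U_u|^2<\infty$. With the It\^o isometry it gives
\[
 K(u)=L(0)\Var(U_0)+\int_0^uKA^\top dr+\int_0^uLbb^\top dr.\qedhere
\]
\end{proof}

We also use the product rule $d(LU)=L'U\,du+L\,dU$ for deterministic absolutely continuous $L$, and two facts about Gaussian variables. Uncorrelated, jointly Gaussian families are independent, and the law of a continuous Gaussian process is determined by its mean and covariance.

\section{Linear Filtering and Smoothing}\label{sec-linear}
Let $V$ and $W$ be Brownian motions of dimensions $m_1$ and $m_2$, and let $X_0$ be a Gaussian vector with a possibly singular covariance $\Sigma$. The three are independent. The signal in $\mathbb R^{d_1}$ and the observation in $\mathbb R^{d_2}$ are
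\begin{align}
 X_s&=X_0+\int_0^sa(u)X_u\,du+\int_0^sb(u)\,dV_u,\label{eq-X}\\
 Y_s&=\int_0^sc(u)X_u\,du+\int_0^s\sigma(u)\,dW_u.\label{eq-Y}
\end{align}
The coefficients are deterministic measurable matrix functions such that, for some $C>0$,
\begin{align}\label{eq-assume}
 |a|,\ |b|^2,\ |c|^2,\ |\sigma|^2\in L^1_{\rm loc}[0,\infty),\qquad \sigma\sigma^\top\ge CI.
\end{align}
Let $\mathcal Y_t$ be generated by $\{Y_s\}_{0\le s\le t}$ and the null sets. We abbreviate
\[
 B=bb^\top,\qquad R=\sigma\sigma^\top,\qquad H=c^\top R^{-1}c.
\]
All three functions are locally integrable.

If $f$ is deterministic and $f\sigma\in L^2[0,t]$, then $f\in L^2$ and $fc\in L^1$ by \eqref{eq-assume}, so $\int_0^tf\,dY$ is defined. Approximating $f$ by step functions in the norm $\|f\sigma\|_{L^2}$ shows that this integral is $\mathcal Y_t$-measurable and jointly Gaussian with $(X,Y)$. Since $|c^\top R^{-1}\sigma|^2=\operatorname{tr}H$, this applies to $f=Gc^\top R^{-1}$ for every bounded measurable $G$.

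\subsection{The main theorem}\label{sec-main}
Fix $t\ge0$, which we suppress from the notation. Let $\phi$ be the symmetric negative semidefinite solution on $[0,t]$ of
\begin{align}\label{eq-riccati}
 \phi'=-\phi B\phi-a^\top\phi-\phi a+H,\qquad\phi(t)=0,
\end{align}
and set
\[
 F=a+B\phi,\qquad
 \Pi=\Sigma^{1/2}\bigl(I-\Sigma^{1/2}\phi(0)\Sigma^{1/2}\bigr)^{-1}\Sigma^{1/2}.
\]
Take $\xi_0\sim N(0,\Pi)$ and an $m_1$-dimensional Brownian motion $\tilde V$ such that $\xi_0$, $\tilde V$ and $Y$ are independent. Define
\begin{align}
 d\xi_s&=F(s)\xi_s\,ds+b(s)\,d\tilde V_s,\qquad \Gamma(s,u)=\Cov(\xi_s,\xi_u),\label{eq-xi}\\
 \mu_s&=E[X_s]+\int_0^t\Gamma(s,u)c(u)^\top R(u)^{-1}\bigl(dY_u-c(u)E[X_u]\,du\bigr),\label{eq-mu}
\end{align}
and $\zeta=\mu+\xi$. We take the continuous version of $\mu$. For completeness, Remark~\ref{rem-defined} checks that $\phi$ and this version exist.

\begin{theorem}[\citealp{K25}]\label{thm-main}
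Assume \eqref{eq-assume}. The process $e=\{X_s-\mu_s\}_{0\le s\le t}$ is independent of $\mathcal Y_t$ and has the same law $\nu$ as $\xi$. For every Borel set $\Lambda\subset C([0,t];\mathbb R^{d_1+d_2})$, almost surely,
\begin{align}\label{eq-main}
 P\bigl((X,Y)\in\Lambda\mid\mathcal Y_t\bigr)
 =\int1_\Lambda(\mu+x,Y)\,\nu(dx)
 =P\bigl((\zeta,Y)\in\Lambda\mid\mathcal Y_t\bigr).
\end{align}
\end{theorem}

The middle term is a probability kernel, so it is a regular conditional law for both pairs. In \citet{K25} the left-hand side is written with a measure $\tilde P_t$, which is the conditional probability given $\mathcal Y_t$; see Remark~\ref{rem-notation}.

\subsubsection{Heuristic Argument}
The mechanism is visible for scalar variables $Y=cX+\sigma W$, where $X$ is centred Gaussian and $W$ is an independent standard normal variable. Given a candidate $G$ for the conditional variance, put $e=X-Gc\sigma^{-2}Y$. Then $\Cov(e,\sigma W)=-Gc$, and hence
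\[
 \Cov(e,Y)=\{\Cov(e,X)-G\}\,c.
\]
It therefore suffices to check that $\Cov(e,X)=G$. This makes $e$ independent of $Y$, and then $\Var(e)=\Cov(e,X)=G$. For paths the candidate is $\Gamma$, and the identity to check is \eqref{eq-key}.

\subsubsection{Proof of the Theorem}\label{sec-proof}
Subtracting their means from $X$ and $Y$ preserves \eqref{eq-X}, \eqref{eq-Y}, $e$ and $\mathcal Y_t$. For the assertion about $e$ we may thus assume $E[X_0]=0$. The definitions of $\phi$ and $\Pi$ give
\begin{align}\label{eq-algebra}
 \phi'=H-F^\top\phi-\phi a,\qquad \Pi=(I+\Pi\phi(0))\Sigma.
\end{align}
The second identity is $\Pi(I-\phi(0)\Sigma)=\Sigma$, which holds because
$\Sigma^{1/2}(I-\phi(0)\Sigma)=(I-\Sigma^{1/2}\phi(0)\Sigma^{1/2})\Sigma^{1/2}$.

Fix $s\in[0,t]$ and define three bounded functions of $u\in[0,t]$:
\[
 G(u)=\Gamma(s,u),\qquad \Psi(u)=1_{[0,s]}(u)\,\Phi_F(s,u),\qquad L=\Psi+G\phi.
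\]

\noindent{\bf Step 1: The equation for $G$.}
By \eqref{eq-voc}, $\xi_s=\Psi(0)\xi_0+\int_0^t\Psi b\,d\tilde V$. Lemma~\ref{lem-cov} with $U=\xi$ gives $G'=GF^\top+\Psi B$ and $G(0)=\Psi(0)\Pi$. By $F^\top=a^\top+\phi B$ and \eqref{eq-algebra}, these become
\begin{align}\label{eq-G}
 G'=Ga^\top+LB,\qquad G(0)=L(0)\Sigma.
\end{align}

\noindent{\bf Step 2: Integration by parts.}
On each of $[0,s]$ and $(s,t]$ we have $\Psi'=-\Psi F$, and so
\begin{align}\label{eq-L}
 L'=-\Psi F+(GF^\top+\Psi B)\phi+G(H-F^\top\phi-\phi a)=GH-La.
\end{align}
Hence $d(LX)=GHX\,du+Lb\,dV$ on both intervals. Integrate over them and add. Since $\Psi(s)=I$, while $G\phi$ is continuous and vanishes at $t$, we obtain
\[
 X_s-L(0)X_0=\int_0^tGHX\,du+\int_0^tLb\,dV.
\]
By \eqref{eq-Y} and \eqref{eq-mu}, $\mu_s=\int_0^tGHX\,du+\int_0^tGc^\top R^{-1}\sigma\,dW$. Therefore
\begin{align}\label{eq-error}
 e_s=L(0)X_0+\int_0^tLb\,dV-\int_0^tGc^\top R^{-1}\sigma\,dW.
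\end{align}

\noindent{\bf Step 3: Covariances.}
Apply Lemma~\ref{lem-cov} to \eqref{eq-error}, now with $U=X$. It shows that $K(u)=\Cov(e_s,X_u)$ solves $K'=Ka^\top+LB$, $K(0)=L(0)\Sigma$. By \eqref{eq-G} and uniqueness, $K=G$, which is \eqref{eq-key}. Then \eqref{eq-Y}, \eqref{eq-error} and the It\^o isometry give, for $r\le t$,
\[
 \Cov(e_s,Y_r)=\int_0^rGc^\top du-\int_0^rGc^\top R^{-1}\sigma\sigma^\top du=0.
\]

\noindent{\bf Step 4: Conclusion.}
Since $s$ was arbitrary and $(e,Y)$ is Gaussian, $e$ is independent of $\mathcal Y_t$, and in particular of $\mu$. Hence
\[
 \Cov(e_s,e_u)=\Cov(e_s,X_u)=\Gamma(s,u).
\]
The continuous centred Gaussian processes $e$ and $\xi$ thus have the same law $\nu$. Finally, for any initial mean, $X=\mu+e$ and $\zeta=\mu+\xi$, where $(\mu,Y)$ is $\mathcal Y_t$-measurable and each of $e$ and $\xi$ is independent of $\mathcal Y_t$ with law $\nu$. Fubini's theorem gives \eqref{eq-main}.\qed

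\medskip
The next two remarks concern only the objects that appear in the statement.

\begin{remark}\label{rem-defined}
(1) \emph{Existence of $\phi$.} The right-hand side of \eqref{eq-riccati} is locally Lipschitz in $\phi$ with integrable constants. Hence there is a unique maximal solution backward from $t$, and it is symmetric by uniqueness. Whenever $\phi'+A^\top\phi+\phi A=D$ and $\phi(t)=0$, the product rule gives
\[
 \phi(s)=-\int_s^t\Phi_A(u,s)^\top D(u)\Phi_A(u,s)\,du.
\]
On the interval of existence, the choices $(A,D)=(a+\frac12B\phi,H)$ and $(A,D)=(a,H-\phi B\phi)$ yield
\[
 0\ge\phi(s)\ge-\int_s^t\Phi_a(u,s)^\top H(u)\Phi_a(u,s)\,du.
\]
So $\phi$ is bounded and extends to $[0,t]$. As $\phi(0)\le0$, the inverse in $\Pi$ exists and $\Pi\ge0$.

(2) \emph{Continuity of $\mu$.} By \eqref{eq-voc}, $\Gamma(s,u)=\Phi_F(s)N(s\wedge u)\Phi_F(u)^\top$, where $N(r)=\Pi+\int_0^r\Phi_F^{-1}B(\Phi_F^{-1})^\top du$. With $M_r=\int_0^r\Phi_F^\top c^\top R^{-1}(dY-cE[X]\,du)$, we get
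\[
 \mu_s=E[X_s]+\Phi_F(s)\Bigl\{\int_0^sN\,dM+N(s)(M_t-M_s)\Bigr\},
\]
and the right-hand side is continuous in $s$.
\end{remark}

\begin{remark}\label{rem-notation}
\citet{K25} writes $\tilde P_t(S)=E_Q[1_SZ_t\mid\mathcal Y_t]/E_Q[Z_t\mid\mathcal Y_t]$ for events $S$ determined by $(X,Y)$ on $[0,t]$. Here $dQ=Z_T^{-1}dP$ for a fixed $T\ge t$, and
\[
 Z_r^{-1}=\exp\Bigl(-\int_0^r\theta^\top dW-\frac12\int_0^r|\theta|^2du\Bigr),\qquad\theta=\sigma^\top R^{-1}cX.
\]
This quotient is $P(S\mid\mathcal Y_t)$ by Bayes' rule. In detail, $W$ remains a Brownian motion when $(X_0,V)$ is revealed at time $0$. Put $S_n=\{\int_0^T|\theta|^2du\le n\}$. The stochastic exponential of $-\int1_{S_n}\theta^\top dW$ has mean one, as this integral has bounded quadratic variation. Thus $E[1_{S_n}Z_T^{-1}]=P(S_n)\to1$, and the positive local martingale $Z^{-1}$ is a martingale on $[0,T]$. For $S'\in\mathcal Y_t$ it follows that
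\[
 E_Q[1_{S'}1_SZ_t]=P(S\cap S')=E_Q[1_{S'}P(S\mid\mathcal Y_t)Z_t],
\]
which proves the claim.
\end{remark}

\subsection{Filtering equations}\label{sec-filter}
The proof did not use the Kalman--Bucy filter, so the filter can be deduced from the theorem, as it is in \citet{K25}. Equations \eqref{eq-G} and \eqref{eq-L} do this without regularizing $\Sigma$. We now display the horizon and write $\mu_{s;t}$ and $\Gamma(s,u;t)$. By Theorem~\ref{thm-main}, $X_t$ has conditional mean $m_t=\mu_{t;t}$ and conditional covariance $\gamma(t)=\Gamma(t,t;t)$ given $\mathcal Y_t$.

\begin{proposition}[Kalman--Bucy filter]
Assume \eqref{eq-assume}. Then $\gamma$ and a continuous version of $m$ satisfy
\begin{align*}
 \gamma'&=a\gamma+\gamma a^\top+B-\gamma H\gamma,&\gamma(0)&=\Sigma,\\
 dm_t&=am_t\,dt+\gamma c^\top R^{-1}(dY_t-cm_t\,dt),&m_0&=E[X_0].
\end{align*}
\end{proposition}
\begin{proof}
Let $(\ell,g)$ solve $\ell'=gH-\ell a$, $g'=ga^\top+\ell B$ on $[0,\infty)$, starting from $(I,\Sigma)$. Take $s=t$ in Section~\ref{sec-proof}. By \eqref{eq-G}, \eqref{eq-L} and uniqueness, $L=L(0)\ell$ and $G=L(0)g$ on $[0,t]$. Since $L(t)=I$, the matrix $\ell(t)$ is invertible and $\Gamma(t,u;t)=\ell(t)^{-1}g(u)$. Consequently $\gamma=\ell^{-1}g$, $(\ell^{-1})'=(a-\gamma H)\ell^{-1}$, and
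\[
 m_t=E[X_t]+\ell(t)^{-1}\int_0^tgc^\top R^{-1}\bigl(dY-cE[X]\,du\bigr).
\]
The product rule and $\frac{d}{dt}E[X_t]=aE[X_t]$ give both equations.
\end{proof}

\section{Discussion}\label{sec-discussion}
The proofs in \citet{K25,K26} obtain the covariance from a Girsanov density, Gaussianity from limits of discretized cumulants, and the mean from Malliavin calculus. Here all three come from \eqref{eq-key}, whose proof is one integration by parts and two uses of Lemma~\ref{lem-cov}.

Equations \eqref{eq-G} and \eqref{eq-L} form the Hamiltonian system familiar from duality. We never have to derive it as an optimality condition or study its solvability, because $\xi$ supplies a solution and Step 3 uses only uniqueness for an initial value problem. Neither $\Sigma$, $bb^\top$ nor a conditional covariance is inverted, which is why degenerate models need no separate treatment. The asymptotic expansion for nonlinear filtering, which \citet{K25} outlines heuristically as an application, is not addressed here.

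\begin{thebibliography}{99}

\bibitem[{\AA}str{\"o}m(1970)]{Astrom}
K.~J. {\AA}str{\"o}m.
\emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.

\bibitem[Aubin-Frankowski and Bensoussan(2022)]{AB}
P.-C. Aubin-Frankowski and A.~Bensoussan.
The reproducing kernel Hilbert spaces underlying linear SDE estimation, Kalman filtering and their relation to optimal control. arXiv:2208.07030, 2022.

\bibitem[Badawi et~al.(1979)]{BLP}
F.~Badawi, A.~Lindquist and M.~Pavon.
A stochastic realization approach to the smoothing problem. \emph{IEEE Trans. Automat. Control}, 24:878--888, 1979.

\bibitem[Bello et~al.(1986)]{BWLC}
M.~G. Bello, A.~S. Willsky, B.~C. Levy and D.~A. Casta{\~n}on.
Smoothing error dynamics and their use in the solution of smoothing and mapping problems. \emph{IEEE Trans. Inform. Theory}, 32:483--495, 1986.

\bibitem[Bryson and Frazier(1963)]{BF}
A.~E. Bryson and M.~Frazier.
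Smoothing for linear and nonlinear dynamic systems. Technical Report ASD-TDR-63-119, Wright-Patterson Air Force Base, 1963.

\bibitem[Hairer et~al.(2005)]{HSVW}
M.~Hairer, A.~M. Stuart, J.~Voss and P.~Wiberg.
Analysis of SPDEs arising in path sampling. Part I: The Gaussian case. \emph{Commun. Math. Sci.}, 3:587--603, 2005.

\bibitem[Kalman and Bucy(1961)]{KB}
R.~E. Kalman and R.~S. Bucy.
New results in linear filtering and prediction theory. \emph{J. Basic Eng.}, 83:95--108, 1961.

\bibitem[Kurisaki(2025)]{K25}
M.~Kurisaki.
A new proof for the linear filtering and smoothing equations, and its application to nonlinear filtering. arXiv:2501.16333, 2025.

\bibitem[Kurisaki(2026)]{K26}
M.~Kurisaki.
Pathwise representation of the smoothing distribution in continuous-time linear Gaussian models. arXiv:2601.01805, 2026.

\bibitem[Weinert and Desai(1981)]{WD}
H.~L. Weinert and U.~B. Desai.
On complementary models and fixed-interval smoothing. \emph{IEEE Trans. Automat. Control}, 26:863--867, 1981.

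\end{thebibliography}
\end{document}
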